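# Nearly Tight Value-Query Bounds for Welfare Maximization with Concave Coverage Valuations

Claude

*Autonomous unpublished manuscript*

## Abstract

Mirrokni, Schapira and Vondrák proved that beating the ratio $1-(1-1/k)^k$ for welfare maximization with $k$ submodular bidders and $m$ items takes exponentially many value queries. Their hard valuations are perturbations of coverage functions. We ask what happens when the valuations must really be of the coverage type. Computation is unrestricted, and only queries are counted.

We consider *concave coverage* valuations, which are sums of nondecreasing concave functions of intersection sizes. For this class the threshold disappears: for any fixed $\epsilon>0$, a $(1-\epsilon)$-approximation needs only $m^{O(\sqrt{k\log k})}$ nonadaptive queries per bidder. The exponent is optimal up to logarithmic factors: for any fixed $\beta>0$, large $k$ and $m\ge k^{16}$, a $(1-1/e^2+\beta)$-approximation needs $m^{\Omega(\sqrt k/\log^3k)}$ queries. If the items in each intersection may carry weights, then even for two bidders a $(31/32+\beta)$-approximation needs $\exp(\Omega(m^{1/5}))$ queries.

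## 1 Introduction

In a combinatorial auction, a set $M$ of $m$ items is divided among $k$ bidders, where $m,k\ge2$. Bidder $i$ has a monotone valuation $v_i:2^M\to\mathbb R_+$ with $v_i(\emptyset)=0$. We seek disjoint bundles $S_1,\dots,S_k$ whose welfare $\sum_iv_i(S_i)$ is close to the optimum, OPT. The valuations are accessed by *value queries*, each returning one exact number $v_i(S)$. Throughout, we count queries and place no limit on computation.

For submodular valuations the threshold is known. Polynomially many queries achieve the ratio $1-1/e$ [14], and essentially $1-(1-1/k)^k$ for $k$ bidders [4]. Mirrokni, Schapira and Vondrák [10] showed that any constant improvement takes exponentially many queries, even for $k=2$.

Their proof starts from the coverage functions of two hypergraphs and then perturbs them. As they point out, the resulting valuations are no longer exactly of the coverage type. The symmetry gap method [15], which generalizes their proof, relies on a similar perturbation. Explicit coverage valuations are NP-hard to approximate beyond $1-1/e$ [8], but this gives no query bound, since succinct coverage functions can be reconstructed from polynomially many queries [2]. So is the perturbation only a convenience? *How many value queries are needed when the bidders really have coverage-type valuations?*

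Call a function $\phi:\{0,\dots,n\}\to\mathbb R$ a *profile* if it is concave and nondecreasing and $\phi(0)=0$. We distinguish three nested classes, each with no bound on the number of terms.

- **Coverage:** nonnegative combinations of the functions $\min\{|S\cap T|,1\}$, for $T\subseteq M$.
- **Concave coverage:** functions $v(S)=\sum_{T\subseteq M}\phi_T(|S\cap T|)$, where each $\phi_T$ is a profile. Equivalently, these are the nonnegative combinations of the functions $\min\{|S\cap T|,\ell\}$ with $1\le\ell\le|T|$. Barman, Fawzi and Fermé [1] studied explicitly given functions of this form with a common profile.
- **Sums of budget-additive functions:** sums of functions $\min\{a(S),B\}$, where $a$ is nonnegative and additive and $B\ge0$. These are the sums of nondecreasing concave functions of *weighted* counts (see [13]).

We prove the following theorems.

**Theorem:** For any fixed $\epsilon>0$, a $(1-\epsilon)$-approximation for $k$ bidders with concave coverage valuations can be found deterministically from $m^{O(\sqrt{k\log k})}$ nonadaptive value queries per bidder.

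For fixed $k$ this is polynomial, so the perturbation in [10] cannot be avoided. The closest earlier result is due to Filmus, Schwartz and Smal [5]. In polynomial time and with a value oracle, they maximize a coverage function over sets of size $m/2$ within a factor $0.7533$, beating the submodular threshold $3/4$. They recover the terms with small $T$ by Möbius inversion, and saturate the terms with large $T$ by mixing in a random solution. We borrow the mixing step. For plain coverage, their method can be adapted to give an approximation scheme whose exponent is roughly linear in $k$. It does not handle concave coverage, where a term with large $T$ need not saturate. Square-root savings of the kind we obtain go back to approximate inclusion–exclusion and the approximate degree of OR [9, 12].

**Theorem:** For any fixed $\beta>0$, all sufficiently large $k$ and all $m\ge k^{16}$, a $(1-1/e^2+\beta)$-approximation for $k$ bidders with concave coverage valuations requires $m^{\Omega(\sqrt k/\log^3k)}$ value queries, even for adaptive randomized algorithms.

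In this range of $k$ and $m$, the query complexity of *every* fixed ratio strictly between $1-1/e^2\approx0.865$ and $1$ is therefore $m^{\tilde\Theta(\sqrt k)}$. In particular, no such ratio is achievable with a number of queries polynomial in both $m$ and $k$. We are not aware of an earlier superpolynomial query lower bound for this class. The bound also applies to the larger class of matroid rank sums [3].

**Theorem:** For any fixed $\beta>0$, a $(31/32+\beta)$-approximation for two bidders whose valuations are sums of budget-additive functions requires $\exp(\Omega(m^{1/5}))$ value queries.

Thus the first theorem does not extend from counts to weighted counts.

## 2 A Value-Query Upper Bound for Concave Coverage Welfare Maximization

In this section we prove the following.

**Theorem 2.1.** *Let $0<\epsilon\le1/2$ and $\kappa=\min\{k,m\}$. There is a family of $m^{O(\epsilon^{-1}\sqrt{\kappa\log(\kappa/\epsilon)})}$ bundles, depending only on $m,k,\epsilon$, such that the values of any $k$ concave coverage valuations on these bundles determine a $(1-\epsilon)$-approximate allocation.*

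The idea is to smooth each term $\phi_T(|S\cap T|)$ by letting the count $|S\cap T|$ perform a short random walk. We do not know the sets $T$. However, a single linear operator on set functions performs this smoothing on all terms at once. Its eigenvalues grow quadratically, so the smoothed valuation is nearly determined by a few coefficients.

Write $x_J(S)=1$ if $J\subseteq S$, and $x_J(S)=0$ otherwise. The $x_J$ with $J\ne\emptyset$ form a basis of the set functions that vanish at $\emptyset$. Define
$$\partial_Jv(S)=\sum_{I\subseteq J}(-1)^{|J\setminus I|}\,v((S\setminus J)\cup I),\qquad (Hv)(S)=\sum_{i\in S}\sum_{j\notin S}\partial_{\{i,j\}}v(S).$$
Directly from the definition,
$$Hx_J=(|J|-1)\sum_{j\in J}(x_{J\setminus\{j\}}-x_J).\tag{1}$$
If $v(S)=\phi(|S\cap T|)$ with $|T|=n$, then only pairs inside $T$ contribute to $Hv$. Hence $(Hv)(S)=(H_n\phi)(|S\cap T|)$, where
$$(H_n\phi)(u)=u(n-u)\bigl(\phi(u+1)-2\phi(u)+\phi(u-1)\bigr).\tag{2}$$
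This is the generator of the walk on $\{0,\dots,n\}$ that moves from $u$ to each neighbor at rate $u(n-u)$. The walk is Moran's model from population genetics [11], whose polynomial eigenfunctions are classical [7]. We derive what we need below.

For a set $J$ of size $j\ge1$, define
$$g_J=\sum_{\emptyset\ne I\subseteq J}a_{|I|}x_I,\qquad\text{where } a_j=1\ \text{ and }\ a_i=-\frac{i}{i+j-1}\,a_{i+1}\ \text{ for } i<j.$$
Note that $|g_J|\le2^j$. Also define $c_J(v)=\mathbb E\,\partial_Jv(R)$, where $p$ is drawn from the $\mathrm{Beta}(j,j)$ distribution and $R$ contains each item independently with probability $p$.

**Lemma 2.2.** *We have $Hg_J=-j(j-1)g_J$ for $|J|=j$. Every $v$ with $v(\emptyset)=0$ satisfies $v=\sum_{J\neq\emptyset}c_J(v)g_J$.*

*Proof.* Let $I\subseteq J$ have size $i\ge1$. By (1), the coefficient of $x_I$ in $Hg_J$ is
$$i(j-i)a_{i+1}-i(i-1)a_i=-j(j-1)a_i,$$
where the first term is absent for $i=j$. This proves the first statement.

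Next, $c_J(x_I)=0$ unless $J\subseteq I$. In that case it equals $b_i=\mathbb E\,p^{i-j}$, where $i=|I|$. The Beta moments satisfy $(i+j-1)b_i=(i-1)b_{i-1}$ for $i>j$. Hence for $J\subseteq I$,
$$c_J(Hx_I)=(i-1)(i-j)b_{i-1}-i(i-1)b_i=-j(j-1)b_i.$$
Thus $c_J\circ H=-j(j-1)c_J$. Since the numbers $j(j-1)$ are distinct for $j\ge1$, we get $c_J(g_I)=0$ whenever $|I|\ne|J|$. For $|I|=|J|$, the value $c_J(g_I)$ is $1$ if $I=J$ and $0$ otherwise. The $g_I$ form a basis by triangularity, so the expansion follows. $\square$

Let $P_jv=\sum_{|J|=j}c_J(v)g_J$ be the component of $v$ with eigenvalue $-j(j-1)$. We need a bound on it that is independent of $m$ and polynomial in $j$. Here and in Section 3 we use *Markov's inequality*: a polynomial $q$ of degree at most $D$ on an interval of length $\ell$ satisfies $\max|q'|\le(2D^2/\ell)\max|q|$.

**Lemma 2.3.** *If $v$ is a concave coverage valuation and $j\ge2$, then $|P_jv(S)|\le64j^2\,v(M)$ for all $S$.*

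*Proof.* By linearity we may assume that $v(S)=\phi(|S\cap T|)$, where $|T|=n\ge2$.

The operator $H_n$ maps $u^j$ to $-j(j-1)u^j$ plus terms of lower degree. So for $2\le j\le n$ it has an eigenpolynomial $f_j$ of degree $j$, which vanishes at $0$ and $n$ by (2). On functions vanishing at $0$ and $n$, the operator $H_n$ is symmetric for the inner product
$$\langle f,g\rangle=\sum_{u=1}^{n-1}\frac{f(u)g(u)}{u(n-u)}.$$
After normalization, $f_2,\dots,f_n$ form an orthonormal basis of this space. Put $\psi(u)=\phi(u)-u\phi(n)/n$. Then
$$P_jv(S)=\langle\psi,f_j\rangle\, f_j(|S\cap T|)\quad\text{for }2\le j\le n,$$
and $P_jv=0$ for $j>n$.

Let $\lambda=j(j-1)$ and $q(u)=f_j(u+1)-f_j(u)$. Summation by parts gives $\sum_{u=0}^{n-1}q(u)^2=\lambda$. Let $L$ be the maximum of $|q|$ on $\{0,\dots,n-1\}$. We claim that
$$L^2\le64j^2\lambda/n.$$
If $n\le4j^2$, this follows from $L^2\le\lambda$. Otherwise, apply Markov's inequality near a maximizer of $|q|$ on the real interval $[0,n-1]$. It shows that $|q|\ge L/2$ on a subinterval of length $(n-1)/(4j^2)\ge1$. This subinterval contains at least $n/(16j^2)$ integers, which proves the claim.

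Now $|f_j(u)|\le Lu$. The numbers $w(u)=2\phi(u)-\phi(u-1)-\phi(u+1)$ are nonnegative, and
$$\sum_{u=1}^{n-1}u\,w(u)=\phi(n)-n\bigl(\phi(n)-\phi(n-1)\bigr)\le\phi(n).$$
Therefore
$$|\langle\psi,f_j\rangle|=\frac{|\langle H_n\psi,f_j\rangle|}{\lambda}=\frac1\lambda\Bigl|\sum_uw(u)f_j(u)\Bigr|\le\frac{L\phi(n)}{\lambda}.$$
It follows that $|P_jv(S)|\le nL^2\phi(n)/\lambda\le64j^2\phi(n)$. $\square$

Set $\tau=\epsilon^2/\kappa$, and define the smoothed valuations
$$W_i=e^{\tau H}v_i=\sum_{j\ge1}e^{-\tau j(j-1)}P_jv_i.$$

**Lemma 2.4.** *We have $W_i\le v_i$ pointwise, and some allocation satisfies $\sum_iW_i(S_i)\ge(1-5\epsilon)\,\mathrm{OPT}$.*

*Proof.* Consider a term $\phi(|S\cap T|)$ of $v_i$, with $|T|=n$. By (2), it contributes $\mathbb E\,\phi(X)$ to $W_i(S)$, where $X$ is the position at time $\tau$ of the walk started at $a=|S\cap T|$. The walk is a martingale, so Jensen's inequality gives $W_i\le v_i$. At position $x$ its variance grows at rate $2x(n-x)\le2nx$, so
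$$\mathbb E(X-a)^2\le2\tau na.$$

We claim that for every integer $y$ with $0\le y\le a$,
$$\mathbb E(y-X)_+\le\frac{4\tau ny}{a-y+1}.\tag{3}$$
If $y=a$, use $(a-X)_+\le(X-a)^2$, which holds for integers. If $y<a$ and $0\le x\le y$, then
$$y-x\le\frac{y(a-x)}a\le\frac{y(a-x)^2}{a(a-y)}.$$
This gives $\mathbb E(y-X)_+\le2\tau ny/(a-y)$, and (3) follows.

Let $O_1,\dots,O_k$ be an optimal allocation. Choose $\kappa$ bidders, including all those with $O_i\ne\emptyset$. Independently for each item, with probability $\epsilon$, take it from its owner and give it to a uniformly random one of these $\kappa$ bidders. Call the resulting allocation $S_1,\dots,S_k$.

Consider a term of $v_i$ with $u=|O_i\cap T|\ge1$. Write $|S_i\cap T|=y+B$, where $y$ counts the items that were never taken away and $B$ counts those given to $i$ in the redistribution. Then $y\le u$ and $\mathbb E\,y=(1-\epsilon)u$. Also $B$ is binomial with parameters $n$ and $\epsilon/\kappa$, so $\mathbb E\frac1{B+1}\le\frac{\kappa}{\epsilon n}$. By (3),
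$$\mathbb E\min\{X,u\}\ge\mathbb E\,y-\mathbb E(y-X)_+\ge(1-\epsilon)u-\frac{4\tau\kappa u}{\epsilon}=(1-5\epsilon)u.$$
Since $\phi(x)\ge\phi(u)\min\{x,u\}/u$, the term contributes at least $(1-5\epsilon)\phi(u)$ in expectation. All other terms contribute nonnegatively. Summing over terms and bidders proves the lemma. $\square$

*Proof of Theorem 2.1.* Choose an integer $t\ge\tau^{-1/2}$ with $t=O(\sqrt{\tau^{-1}\log(1/\tau)})$ such that
$$\sum_{j>t}64j^2e^{-\tau j(j-1)}\le\tau.$$
Let $\delta=\tau(2m+2)^{-t}$.

Fix $J$ with $1\le|J|\le t$. Estimate $c_J(v)$ by the average $\tilde c_J(v)$ of $\partial_Jv(R)$ over $O(4^tm/\delta^2)$ independent samples $R$. There are at most $m2^m$ functions $v(S)=\min\{|S\cap T|,\ell\}$, and each satisfies $|\partial_Jv|\le2^tv(M)$. By Hoeffding's inequality [6] and a union bound, some fixed list of samples gives
$$|\tilde c_J(v)-c_J(v)|\le\delta\,v(M)$$
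for all of them. By linearity, the same holds for every concave coverage valuation. Computing all the $\tilde c_J$ uses $m^{O(t)}$ fixed bundles.

The algorithm returns an allocation maximizing $\sum_i\tilde W_i(S_i)$, where
$$\tilde W_i=\sum_{1\le|J|\le t}e^{-\tau|J|(|J|-1)}\,\tilde c_J(v_i)\,g_J.$$
By Lemma 2.3 and the choice of $t$ and $\delta$,
$$|\tilde W_i-W_i|\le2\tau v_i(M)\le(\epsilon/\kappa)\,\mathrm{OPT}.$$
Both functions vanish at $\emptyset$, and an allocation has at most $\kappa$ nonempty bundles. So the total error on any allocation is at most $\epsilon\,\mathrm{OPT}$. By Lemma 2.4, the returned allocation has welfare at least $(1-7\epsilon)\,\mathrm{OPT}$. Replacing $\epsilon$ by $\epsilon/7$ finishes the proof. $\square$

## 3 A Value-Query Lower Bound for Concave Coverage Welfare Maximization

In this section we show that the exponent $\sqrt k$ is necessary.

**Theorem 3.1.** *Fix $\beta>0$. For all sufficiently large $k$ and all $m\ge k^{16}$, any randomized algorithm with expected approximation ratio $1-e^{-2}+\beta$ for $k$ concave coverage bidders makes $m^{\Omega(\sqrt k/\log^3k)}$ value queries in the worst case.*

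We hide a bundle $A$ of $m/k$ items. A random set $T$ of size $2k$ meets $A$ in a number of items that is roughly Poisson with mean $2$, so it misses $A$ with probability about $e^{-2}$. The distribution with mass $2/3$ at $1$ and mass $1/3$ at $4$ has the same first three moments and never misses.

To hide this change of distribution, we match many more moments by adding small signed weights, as in the duality for polynomial approximation [9]. The main difficulty is to eliminate the negative weights. We do so by adding combinations of terms that sum to the zero function, at a sequence of growing scales. Finally, a random mask hides the tiny discrepancies that exact queries could otherwise detect.

We may assume that $\beta<1$. We may also assume that $k$ divides $m$, by making fewer than $k$ items worthless. Asymptotic notation refers to $k\to\infty$, uniformly in $m\ge k^{16}$. Let
$$n=2k,\qquad N=\lceil\log_2n\rceil,$$
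and let $t=2^R$ be the largest power of two not exceeding $\sqrt n/(4N^3)$. For large $k$ we have $1\le R\le N$.

Let $|A|=m/k$, and let $T$ be a uniformly random $n$-subset of $M$. For functions $b,\phi:\{0,\dots,n\}\to\mathbb R$, define
$$F_A[b,\phi](S)=\sum_{u=0}^nb(u)\;\mathbb E\bigl[\phi(|S\cap T|)\bigm||T\cap A|=u\bigr].$$
If $b\ge0$ and $\phi$ is a profile, this is a concave coverage valuation. Let $\pi$ be the distribution of $|T\cap A|$. Then $F_A[\pi,\phi](S)$ depends only on $|S|$, and not on $A$.

Write $(u)_d=u(u-1)\cdots(u-d+1)$ and $\|b\|_d=\sum_u|b(u)|(u)_d$. We say that $b$ *annihilates degree $D$* if $\sum_ub(u)q(u)=0$ for every polynomial $q$ of degree at most $D$. Let $\phi_0(c)=\min\{c,1\}$.

**Lemma 3.2.**

1. *If $b$ annihilates degree $D$ and $\phi$ is a polynomial of degree at most $D$, then $F_A[b,\phi]=0$.*
2. *Suppose that $b$ annihilates degree $t$ and $\|b\|_0=O(1)$. Then for large $k$, any fixed $S$ and a uniformly random $A$, we have $|F_A[b,\phi_0](S)|\le m^{-t/10}$ with probability at least $1-2e^{-2\sqrt m}$.*

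*Proof.* If $J$ has $i$ items in $A$ and $j$ items outside $A$, with $i+j\le n$, then
$$\Pr\bigl[J\subseteq T\bigm||T\cap A|=u\bigr]=\frac{(u)_i\,(n-u)_j}{(|A|)_i\,(m-|A|)_j}.\tag{4}$$
This is a polynomial in $u$ of degree at most $|J|$. In part 1, $\phi(|S\cap T|)$ is a linear combination of indicators of events $J\subseteq T$ with $|J|\le D$, so the statement follows.

For part 2, put $p=|S|/m$ and $z_a=p-\mathbf 1[a\in S]$ for each item $a$. Then
$$1-\phi_0(|S\cap T|)=\prod_{a\in T}(1-p+z_a)=\sum_{J\subseteq T}(1-p)^{n-|J|}\prod_{a\in J}z_a.$$
The terms with $|J|\le t$ are annihilated by $b$. The probability (4) is at most $(n/|A|)^{i+j}\le(2m^{-7/8})^{i+j}$. Hence
$$|F_A[b,\phi_0](S)|\le\|b\|_0\sum_{i+j>t}(2m^{-7/8})^{i+j}\,|E_i|\,|E_j'|,$$
where $E_i$ and $E'_j$ are the elementary symmetric polynomials of the $z_a$ over $A$ and over $M\setminus A$.

The sums of the $z_a$ over these two sets are $Z$ and $-Z$, where $Z=p|A|-|S\cap A|$. Hoeffding's inequality for sampling without replacement [6] gives $|Z|\le m^{3/4}$ with probability at least $1-2e^{-2\sqrt m}$. In that case, every complex $\zeta$ with $|\zeta|=m^{-3/4}$ satisfies
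$$\Bigl|\prod_{a\in A}(1+\zeta z_a)\Bigr|^2\le\exp\bigl(2|\zeta||Z|+|\zeta|^2m\bigr)\le e^3.$$
Cauchy's estimate gives $|E_i|\le e^{3/2}m^{3i/4}$, and likewise $|E'_j|\le e^{3/2}m^{3j/4}$. Therefore
$$|F_A[b,\phi_0](S)|\le e^3\|b\|_0\sum_{l>t}(l+1)(2m^{-1/8})^l\le m^{-t/10}$$
for large $k$. $\square$

The next lemma cancels the moments of $b$ using weights placed far from the origin, together with a correction near the origin.

**Lemma 3.3.** *Let $d\in\{3,4\}$, and let $D\ge1$ and $L\ge2d$ be integers with $LD^2\le n/(4N)$. For every $b$ there are $b'$ supported on $\{L,\dots,n\}$ and $c$ supported on $\{0,\dots,d-1\}$ such that $b+b'+c$ annihilates degree $D$, and the following hold.*

1. *$\|b'\|_d\le(1+1/N)\|b\|_d$, and $b'=0$ if $D<d$.*
2. *If $b$ annihilates degree $d-1$, then $\max|c|\le4\|b\|_d/L$.*
3. *If $b$ is supported on $\{L',\dots,n\}$ with $2d\le L'\le L$, then $\max|c|\le6\|b\|_d/L'$.*

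*Proof.* Let $\lambda_0,\dots,\lambda_{d-1}$ be the Lagrange basis polynomials for the nodes $0,\dots,d-1$. Every polynomial $q$ of degree at most $D$ can be written as
$$q(u)=\sum_{w<d}q(w)\lambda_w(u)+(u)_d\,\tilde q(u),$$
where $\deg\tilde q\le D-d$, and $\tilde q=0$ if $D<d$.

Every point of $[0,n]$ is within distance $L$ of $\{L,\dots,n\}$, and $2LD^2/n\le1/(2N)$. So Markov's inequality gives
$$\max_{[0,n]}|\tilde q|\le(1+1/N)\max_{\{L,\dots,n\}}|\tilde q|.$$
Consequently the functional $\tilde q\mapsto\sum_ub(u)(u)_d\tilde q(u)$ has norm at most $(1+1/N)\|b\|_d$ with respect to the maximum norm on $\{L,\dots,n\}$. By the Hahn–Banach theorem, it equals $-\sum_{u\ge L}b'(u)(u)_d\tilde q(u)$ for some $b'$ satisfying part 1.

For $w<d$, set $c(w)=-\sum_u(b+b')(u)\lambda_w(u)$. Then $b+b'+c$ annihilates degree $D$. Parts 2 and 3 follow because $|\lambda_w(u)|\le(u)_{d-1}\le2(u)_d/u$ for $u\ge2d$. $\square$

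We can now construct the valuation.

**Lemma 3.4.** *For large $k$ there are a function $g$ and weights $\Delta$, both independent of $A$, with the following properties.*

- *Both $g(|S|)$ and $g(|S|)+F_A[\Delta,\phi_0](S)$ are concave coverage valuations, for every $A$ of size $m/k$.*
- *$\Delta$ annihilates degree $t$, and $\|\Delta\|_0=O(1)$.*
- *$g(m/k)=1-e^{-2}+o(1)$ and $\Delta(0)=-(1-\beta)e^{-2}+o(1)$.*

*Proof.* For $0\le r\le R$, put
$$D_r=\frac t{2^r},\qquad L_r=\Bigl\lfloor\frac{n}{16ND_r^2}\Bigr\rfloor,\qquad Y_r=\frac{nN}{D_r^2}.$$
The $L_r$ increase with $r$, and Lemma 3.3 applies with $D=2D_r$ and $L=L_r$. We also have
$$L_0\ge N^5,\qquad\text{and}\qquad Y_r\le128N^2L_{r-1}\ \text{ for }r\ge1.$$

*Step 1: the weights $\Delta$.* The hypergeometric distribution $\pi$ satisfies $\pi(u)\to e^{-2}2^u/u!$ for each fixed $u$, and $\|\pi\|_d\to2^d$ for each fixed $d$. Let $\nu$ be the unique signed measure on $\{0,1,2,4\}$ whose moments of orders $0,1,2,3$ equal those of $\pi$. The measure $(0,\frac23,0,\frac13)$ on these points has factorial moments $1,2,4,8$, so $\nu$ converges to it.

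The weights $(1-\beta)(\nu-\pi)$ annihilate degree $3$ and have bounded $\|\cdot\|_4$. Apply Lemma 3.3 to them with $d=4$, $D=2D_0$ and $L=L_0$. Call the resulting weights $b_0$ and $c_0$, and set
$$\Delta=(1-\beta)(\nu-\pi)+b_0+c_0.$$
Then $\|b_0\|_3\le2\|b_0\|_4/L_0=O(N^{-5})$ and $\max|c_0|=O(N^{-5})$. So $\Delta$ has all the stated properties. Moreover, for large $k$,
$$\pi+\Delta-b_0=\beta\pi+(1-\beta)\nu+c_0\ge0.$$
It remains to absorb the signed weights $b_0$.

*Step 2: a chain of polynomial profiles.* Let $C_D$ be the Chebyshev polynomial of degree $D$. Recall that $|C_D|\le1$ on $[-1,1]$, and $C_D(1+z)\ge1+D^2z$ for $z\ge0$. For $1\le r\le R$, define
$$h_r(\ell)=\Bigl(1-\frac{C_{D_r}(1-2\ell/n)}{C_{D_r}(1+2Y_r/n)}\Bigr)\frac{Y_r}{Y_r+\ell},\qquad \phi_r(c)=\sum_{\ell=1}^nh_r(\ell)\min\{c,\ell\}.$$
The first factor of $h_r$ vanishes at $\ell=-Y_r$, so $h_r$ is a polynomial of degree $D_r-1$. Since $\phi_r(c+1)-\phi_r(c)=\sum_{\ell=c+1}^nh_r(\ell)$, the function $\phi_r$ agrees on $\{0,\dots,n\}$ with a polynomial of degree at most $D_r+1\le2D_r$.

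For $1\le\ell\le n$, the first factor of $h_r$ lies within $1/(2N)$ of $1$. Hence $\phi_r$ is a profile, and
$$\phi_r(c)\le c\sum_\ell h_r(\ell)=O(cNY_r).\tag{5}$$
Let $h_0$ be the indicator of $\ell=1$, which corresponds to $\phi_0$. The $Y_r$ increase and $Y_1\ge2N$, so $h_{r-1}\le(1+2/N)h_r$ on $\{1,\dots,n\}$ for every $r\ge1$. Therefore
$$(1+2/N)\phi_r+\phi_{r-1}\quad\text{and}\quad(1+2/N)\phi_r-\phi_{r-1}\quad\text{are both profiles.}\tag{6}$$

*Step 3: absorption.* For $r=1,\dots,R$ in turn, let $a_r=(1+2/N)|b_{r-1}|$. Apply Lemma 3.3 to $a_r$ with $d=3$, $D=2D_r$ and $L=L_r$, and call the resulting weights $b_r$ and $c_r$. Since $2D_R=2<3$, the process ends with $b_R=0$. By Lemma 3.2(1),
$$F_A[a_r+b_r+c_r,\phi_r]=0.\tag{7}$$

Each round increases $\|\cdot\|_3$ by a factor of at most $(1+2/N)(1+1/N)$, and $R\le N$. So $\|a_r\|_3$ and $\|b_r\|_3$ are $O(N^{-5})$ throughout. Lemma 3.3(3) gives $\max|c_r|=O(N^{-5}/L_{r-1})$. Since $\pi(0),\pi(1),\pi(2)$ are bounded away from zero, there are numbers $\mu_r\ge0$ with
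$$\mu_r\pi+c_r\ge0,\qquad\mu_r=O(N^{-5}/L_{r-1}).$$

Define
$$g(|S|)=F_A[\pi,\phi_0](S)+\sum_{r=1}^R\mu_rF_A[\pi,\phi_r](S).$$
Adding the zero functions (7) and using $b_R=0$, we obtain
$$\begin{aligned}g+F_A[\Delta,\phi_0]={}&F_A[\pi+\Delta-b_0,\phi_0]+\sum_{r=1}^RF_A[\mu_r\pi+c_r,\phi_r]\\&+\sum_{r=1}^R\Bigl(F_A[b_{r-1},\phi_{r-1}]+F_A[a_r,\phi_r]\Bigr).\end{aligned}$$
The terms in the first line have nonnegative weights. Each bracket in the second line is a concave coverage valuation: split $b_{r-1}$ into its positive and negative parts and apply (6). This proves the first property.

Finally, let $|S|=m/k$. Then $F_A[\pi,\phi_0](S)=1-\pi(0)$ and $\mathbb E|S\cap T|=2$. By (5),
$$\mu_rF_A[\pi,\phi_r](S)=O(N^{-4}Y_r/L_{r-1})=O(N^{-2}).$$
There are at most $N$ such terms, so $g(m/k)=1-e^{-2}+o(1)$. $\square$

*Proof of Theorem 3.1.* Let $Q=\lfloor m^{t/40}\rfloor$. We show that $Q$ queries do not suffice. Choose an integer $s$ with $m(Q+1)^2\le2^s<2m(Q+1)^2$, and put $\sigma=2^{-s}m^{-3}$. Draw the following objects independently:

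- a uniformly random partition $A_1,\dots,A_k$ of $M$ into equal parts;
- a uniformly random linear map $\Lambda:\mathbb F_2^M\to\mathbb F_2^s$, where bundles are identified with their indicator vectors;
- for each bidder $i$, a function $\xi_i:\mathbb F_2^s\to[0,\sigma]$ with $\xi_i(0)=0$, whose other values are independent and uniform.

Let $K_T(S)$ be the number of subsets of $T$ of size one or two that meet $S$. Define
$$G(|S|)=g(|S|)+4m^{-3}K_M(S),\qquad v_i(S)=G(|S|)+F_{A_i}[\Delta,\phi_0](S)+\xi_i(\Lambda S).$$
The function $G$ is concave and nondecreasing, because $G(|S|)$ is a monotone submodular function. Since $K_M\le m^2$, we have $G(m/k)=1-e^{-2}+o(1)$.

We first check that $v_i$ is a concave coverage valuation. The Fourier expansion of $\xi_i$, together with $\xi_i(0)=0$, gives
$$\xi_i(\Lambda S)=\sum_{y\in\mathbb F_2^s}\hat\xi_i(y)\bigl((-1)^{|S\cap T_y|}-1\bigr),\qquad T_y=\Lambda^{\mathsf T}y,\quad|\hat\xi_i(y)|\le\sigma.$$
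As a function of $|S\cap T|$, the function $K_T$ has first differences at least $1$ and second differences equal to $-1$. So the $y$-th summand plus $4\sigma K_{T_y}$ is a profile applied to $|S\cap T_y|$. Also $K_M-K_{T_y}$ is a coverage function. Summing over $y$ shows that $\xi_i(\Lambda S)+4m^{-3}K_M(S)$ is a concave coverage valuation. Lemma 3.4 accounts for the rest of $v_i$.

Now consider an algorithm that makes at most $Q$ queries. We may assume that it never repeats a query and never queries $\emptyset$. In an *ideal run*, we answer each query $(i,S)$ by $G(|S|)$ plus a fresh uniform number from $[0,\sigma]$. The queries and the output of the ideal run are independent of $\Lambda$ and of the partition. Hence, except with probability
$$(Q+1)^22^{-s}+2(Q+k)e^{-2\sqrt m}=o(1),$$
both of the following hold in the ideal run. (Here we use $t\le m^{1/32}$.)

- Distinct queried bundles have distinct nonzero images under $\Lambda$.
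- Every bundle $S$ queried from or allocated to bidder $i$ satisfies $|F_{A_i}[\Delta,\phi_0](S)|\le m^{-t/10}$, by Lemma 3.2(2).

Fix $\Lambda$ and the partition, and couple the real run with the ideal run one query at a time. As long as the runs agree and the two conditions hold, the next real answer involves a fresh value of $\xi_i$. It is therefore uniform on an interval of length $\sigma$, shifted from the ideal interval by at most $m^{-t/10}$. The two answers can be made equal except with probability $m^{-t/10}/\sigma$. Since
$$Qm^{-t/10}/\sigma=O(m^{4-t/40})=o(1),$$
with probability $1-o(1)$ the runs coincide and both conditions hold.

In that event, the concavity of $G$ bounds the algorithm's welfare by
$$k\bigl(G(m/k)+m^{-t/10}+\sigma\bigr)=k(1-e^{-2}+o(1)).$$
On the other hand, $F_{A_i}[\Delta,\phi_0](A_i)=\sum_{u\ge1}\Delta(u)=-\Delta(0)$. So the hidden partition always has welfare at least $k(1-\beta e^{-2}-o(1))$. The expected ratio is therefore at most
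$$\frac{1-e^{-2}}{1-\beta e^{-2}}+o(1)\le1-e^{-2}+\beta e^{-2}+o(1),$$
which is less than $1-e^{-2}+\beta$ for large $k$. Since $t=\Theta(\sqrt k/\log^3k)$, the theorem follows. $\square$

## 4 A Value-Query Lower Bound for Sums of Budget-Additive Valuations

In this section we show that weights on the items rule out an approximation scheme with polynomially many queries, even for two bidders.

**Theorem 4.1.** *For any fixed $\beta>0$, a randomized $(31/32+\beta)$-approximation for two bidders whose valuations are sums of budget-additive functions requires $\exp(\Omega(m^{1/5}))$ value queries.*

We follow the plan of [10], and perturb a coverage function so that nearly balanced queries reveal nothing. The new point is that the perturbation can be built inside the class, from sine waves.

Assume that $m$ is even, and let $|A|=m/2$. For a bundle $S$, put
$$p=|S|/m,\qquad D=|S\cap A|-|S\setminus A|,\qquad\delta=D/m.$$

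**Lemma 4.2.** *For each $\theta\in[-\pi,\pi]$ there is a profile $G_\theta=G_{-\theta}$ on $\{0,\dots,m\}$, independent of $A$ and bounded by $O(m^2)$, such that $\sin(\theta D)+G_\theta(|S|)$ is a sum of budget-additive functions.*

*Proof.* Suppose that $a$ is nonnegative and additive, and that $\Psi$ is concave and nondecreasing on $[0,a(M)]$ with $\Psi(0)=0$. Then $\Psi(a(S))$ is a sum of budget-additive functions, by linear interpolation between the finitely many values of $a$.

The additive functions $a_\pm(S)=2\pi|S|\pm\theta D$ have positive item weights, and $a_\pm(M)=2\pi m$. Let $\Phi(z)=(2\pi m+1)z-z^2/2$. Both $\Phi+\sin$ and $\Phi-\sin$ are concave and nondecreasing on $[0,2\pi m]$. So the class contains
$$\tfrac12(\Phi+\sin)(a_+(S))+\tfrac12(\Phi-\sin)(a_-(S))=\sin(\theta D)+\Phi(2\pi|S|)-\tfrac12\theta^2D^2.$$
The number of pairs in $A\times(M\setminus A)$ that meet $S$ is a coverage function, equal to $m|S|/2-|S|^2/4+D^2/4$. Adding $2\theta^2$ times this function cancels the $D^2$ term. This proves the lemma with $G_\theta(x)=\Phi(2\pi x)+\theta^2(mx-x^2/2)$. $\square$

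*Proof of Theorem 4.1.* The fractions of $A$ and of $M\setminus A$ that lie outside $S$ are $1-p-\delta$ and $1-p+\delta$. We have
$$(1-p)^5-\delta^5=\frac1{16}\sum_{u\in\{1,3,5\}}\binom5u(1-p-\delta)^u(1-p+\delta)^{5-u}.$$
The right side is the probability that $S$ misses five items drawn with replacement, a random odd number of them from $A$ and the rest from $M\setminus A$. So $1-(1-p)^5+\delta^5$ is a coverage function. Exchanging $A$ with its complement, so is $1-(1-p)^5-\delta^5$.

Fix a smooth even function $\chi$ that equals $1$ on $[-1,1]$ and vanishes outside $(-2,2)$. For $0<\delta_0\le1/4$, let $\rho(\delta)=\delta^5\chi(\delta/\delta_0)$. Expand this odd function on $[-1,1]$ as
$$\rho(\delta)=\sum_{l\ge1}\rho_l\sin(\pi l\delta).$$
We have $\int|\rho|=O(\delta_0^6)$ and $\int|\rho''|=O(\delta_0^4)$. Hence $|\rho_l|=O(\min\{\delta_0^6,\ \delta_0^4/l^2\})$, and so $\sum_l|\rho_l|=O(\delta_0^5)$.

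Since $D$ is an integer, $\sin(\pi l\delta)=\sin(\theta_lD)$, where $\theta_l\in[-\pi,\pi]$ is congruent to $\pi l/m$ modulo $2\pi$. Only finitely many distinct $\theta_l$ occur. Put $G=\sum_l|\rho_l|G_{\theta_l}$. By Lemma 4.2, both functions $G(|S|)\pm\rho(\delta)$ are sums of budget-additive functions. Also $G=O(m^2\delta_0^5)$. Choose $\delta_0=cm^{-2/5}$, with $c=c(\beta)>0$ small enough that $G\le\beta/2$.

Let $A$ be uniformly random, and give the two bidders the valuations
$$v_\pm(S)=1-(1-p)^5+G(|S|)\pm\bigl(\delta^5-\rho(\delta)\bigr).$$
Both are in the class. Giving $A$ to the first bidder and $M\setminus A$ to the second yields welfare at least $2$. When $|\delta|\le\delta_0$, both valuations equal $1-(1-p)^5+G(|S|)$, a concave nondecreasing function of $|S|$ alone.

Run the algorithm with this last function as both oracles. Its queries and its two output bundles are independent of $A$. By Hoeffding's inequality, each of them has $|\delta|>\delta_0$ with probability at most $2\exp(-\delta_0^2m)=2\exp(-c^2m^{1/5})$. Suppose that there are at most $\exp(c^2m^{1/5}/2)$ queries. Then with probability $1-o(1)$ the real run is identical, and its welfare is at most $2(31/32+\beta/2)$. The expected ratio is thus below $31/32+\beta$ for large $m$. $\square$

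## 5 Open Questions

We end with three questions.

- For concave coverage valuations, the best ratio achievable with $\mathrm{poly}(m,k)$ value queries lies between $1-1/e$ and $1-1/e^2$. What is it?
- The proof of Theorem 3.1 uses profiles other than $\min\{c,1\}$ to absorb negative weights, so it gives no lower bound for plain coverage. Can the exponent in Theorem 2.1 be made independent of $k$ for that class? This is related to the question of sketching coverage functions from value queries [2].
- For two bidders with sums of budget-additive valuations, the best ratio achievable with polynomially many queries lies between $3/4$ and $31/32$. Can $3/4$ be beaten?

## References

[1] S. Barman, O. Fawzi and P. Fermé. Tight approximation guarantees for concave coverage problems. In *Proceedings of STACS*, 2021. arXiv:2010.00970.

[2] D. Chakrabarty and Z. Huang. Testing coverage functions. In *Proceedings of ICALP*, 2012. arXiv:1205.1587.

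[3] S. Dughmi, T. Roughgarden and Q. Yan. From convex optimization to randomized mechanisms: toward optimal combinatorial auctions. In *Proceedings of STOC*, 2011.

[4] M. Feldman, J. Naor and R. Schwartz. A unified continuous greedy algorithm for submodular maximization. In *Proceedings of FOCS*, 2011.

[5] Y. Filmus, R. Schwartz and A. V. Smal. Separating coverage and submodular: maximization subject to a cardinality constraint. In *Proceedings of IPCO*, 2025. arXiv:2411.05553.

[6] W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association* 58 (1963), 13–30.

[7] S. Karlin and J. McGregor. On a genetics model of Moran. *Proceedings of the Cambridge Philosophical Society* 58 (1962), 299–311.

[8] S. Khot, R. Lipton, E. Markakis and A. Mehta. Inapproximability results for combinatorial auctions with submodular utility functions. In *Proceedings of WINE*, 2005.

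[9] N. Linial and N. Nisan. Approximate inclusion-exclusion. *Combinatorica* 10 (1990), 349–365.

[10] V. Mirrokni, M. Schapira and J. Vondrák. Tight information-theoretic lower bounds for welfare maximization in combinatorial auctions. In *Proceedings of ACM EC*, 2008.

[11] P. A. P. Moran. Random processes in genetics. *Proceedings of the Cambridge Philosophical Society* 54 (1958), 60–71.

[12] N. Nisan and M. Szegedy. On the degree of Boolean functions as real polynomials. *Computational Complexity* 4 (1994), 301–313.

[13] P. Stobbe and A. Krause. Efficient minimization of decomposable submodular functions. In *Proceedings of NIPS*, 2010.

[14] J. Vondrák. Optimal approximation for the submodular welfare problem in the value oracle model. In *Proceedings of STOC*, 2008.

[15] J. Vondrák. Symmetry and approximability of submodular maximization problems. *SIAM Journal on Computing* 42 (2013), 265–304.
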